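\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{When numerical viscosity switches off the damping
in second order evolution equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A numerical viscosity is often added to the midpoint scheme in order to
preserve energy decay. We ask whether it can destroy that decay, and show that
for unbounded feedbacks it can. On bounded time intervals the scheme follows
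the continuous system with an explicit, smaller feedback gain. For the standard
viscosity and a scalar feedback we obtain necessary and sufficient conditions
for convergence and, when the continuous system is exponentially or
polynomially stable, for uniform decay. The threshold is a feedback of order
$2/3$. For hinged beams and plates with moment feedback, the scheme converges
to the \emph{undamped} equation. A bounded viscosity restores convergence for
every feedback defined on the form domain. It also preserves exponential and
polynomial stability uniformly, with the same polynomial exponent for
compatible data.
\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are complex Hilbert spaces (real ones are
complexified), $\cA$ is a positive self-adjoint operator in $X$ with compact
inverse, and $V=D(\cA^{1/2})$ has the norm $\|\cA^{1/2}\cdot\|_X$. We fix
$\cB\in\mathfrak L(Y,V')$, so that $\cB^*\in\mathfrak L(V,Y)$, and study
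\begin{equation}\label{sys}
\ddot w(t)+\cA w(t)+\cB\cB^*\dot w(t)=0,\qquad
(w(0),\dot w(0))=z_0\in H=V\times X .
\end{equation}
The feedback is called bounded if $\cB\in\mathfrak L(Y,X)$. Boundary and
pointwise feedbacks are unbounded. With $z=(w,\dot w)$, the energy
$E(t)=\frac12\|z(t)\|_H^2$ of a strong solution obeys
$\dot E=-\|\cB^*\dot w\|_Y^2$.

We shall need to vary the strength of the feedback. A \emph{gain} is a
self-adjoint $G\in\mathfrak L(Y)$ with $0\le G\le I$. For each gain, put
\[
A_G(u,v)=(v,-\cA u-\cB G\cB^*v),\qquad
D(A_G)=\{(u,v)\in V\times V:\ \cA u+\cB G\cB^*v\in X\}.
\]
Then \eqref{sys} reads $\dot z=A_dz$ with $A_d=A_I$, and the skew-adjoint
operator $A=A_0$ generates the undamped motion.

Let $h=\Delta t\in(0,1]$ and $t_k=kh$. The scheme under study is a midpoint
step followed by an implicit viscous step:
\begin{equation}\label{scheme}
\frac{\tilde z^{k+1}-z^k}{h}=A_d\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\qquad
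\frac{z^{k+1}-\tilde z^{k+1}}{h}=-\cV z^{k+1},\qquad z^0=z_0 .
\end{equation}
Its energy is $E^k=\frac12\|z^k\|_H^2$. The operator $\cV=\nu_h(\cA^{1/2})$
acts on both components, and our two main choices are
\[
\nu_h(\mu)=h^2\mu^2\quad\text{(standard viscosity)},\qquad
\nu_h(\mu)=\frac{h^2\mu^2}{1+h^2\mu^2}\quad\text{(bounded viscosity)}.
\]
The first one is $\cV=-(\Delta t)^2A^2$.

Viscous terms were used to recover uniform decay for space discretizations in
\cite{TZ,RTT,ANVW}. The scheme \eqref{scheme} is due to Ervedoza and Zuazua
\cite{EZ}, who proved that it preserves exponential decay for bounded feedbacks.
Variants with other viscosities, including the bounded type, also go back to
\cite[Section 2.3]{EZ}. For bounded feedbacks, Hajjej \cite{H} treated
polynomial decay under spectral gap conditions, and Alabau-Boussouira, Privat
and Tr\'elat \cite{APT} treated nonlinear damping. Unbounded feedbacks are left
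open in \cite[Section 5]{H}; see also \cite[Section 3.5.1]{T}. The closest
result we know is that of Balegh and Hajjej \cite{BH}. It concerns exponential
decay under the hypothesis of \cite{AT} that the transfer function is bounded
on a vertical line.

These works use the viscosity as an additional source of dissipation. We ask
the opposite question: \emph{can the viscous step weaken the physical damping,
and if so, which equation does the scheme solve?} Let $(\phi_j)$ be an
orthonormal basis of $X$ with $\cA\phi_j=\mu_j^2\phi_j$, $\mu_j>0$, and set
\[
N(\mu)=\sup\big\{\|\cB^*v\|_Y^2:\ v\in\operatorname{span}\{\phi_j:\mu_j\le\mu\},\
\|v\|_X\le1\big\}.
\]
If $\dim Y=1$, then $N(\mu)=\sum_{\mu_j\le\mu}|\cB^*\phi_j|^2$. A feedback of
order $\gamma$, meaning $\cB^*\in\mathfrak L(D(\cA^{\gamma/2}),Y)$, has
$N(\mu)=O(\mu^{2\gamma})$. Our answer has four parts.

\medskip
i) On bounded time intervals, \eqref{scheme} is asymptotic to
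$\ddot w+\cA w+\cB G_h\cB^*\dot w=0$, where $G_h=(I+K_h)^{-1}$ and $K_h\ge0$ is
an explicit operator on $Y$.

\medskip
ii) With the standard viscosity, the scheme converges to \eqref{sys} if
$N(\mu)=o(\mu^{4/3})$. It inherits exponential or polynomial stability
uniformly in $h$ if $N(\mu)=O(\mu^{4/3})$. When $\dim Y=1$, both conditions are
necessary. By comparison, the hypotheses of \cite{EZ,H} imply $N(\mu)=O(1)$,
and those of \cite{BH} imply $N(\mu)=O(\mu)$.

\medskip
iii) The hinged beam with moment feedback is exponentially stable, yet the
standard scheme converges to the undamped beam. No vanishing coefficient in
place of $(\Delta t)^2$ gives uniform exponential decay. Below the threshold,
accuracy can still be lost: for a string with an absorbing end, the order drops
from $2$ to $1/2$.

\medskip
iv) With the bounded viscosity, the positive conclusions of ii) hold for every
$\cB\in\mathfrak L(Y,V')$.

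\medskip
In ii) and iv) we obtain the continuous polynomial exponent for compatible data
$z_0\in D(A)\cap D(A_d)$, and at least half of it for all $z_0\in D(A_d)$.

It is known that product formulas can behave singularly when domains do not
match \cite{Ch}, and that boundary conditions can reduce the order of a
splitting \cite{EO}. We are not aware of earlier work on the loss of feedback
gain described here.

Section 2 computes the effective gain, and Section 3 contains the decay
estimates and the main theorem. Beams, plates and waves are treated in
Section 4. Section 5 records what remains open.

Unlabelled norms are those of $H$ or $Y$, or operator norms. The positive
constants $c,C$ do not depend on $h$, $k$ or the data, and $a\asymp b$ means
$ca\le b\le Ca$.

\section{Effective gain of time-discrete systems}

No stability is assumed in this section. We only require
\begin{equation}\label{visc}
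0\le\nu_h(\mu)\le\eps_h\mu^2,\qquad 0\le\eps_h\le1,\qquad
\eps_h\to0\ \text{ as }h\to0 .
\end{equation}

Define $\Gamma\in\mathfrak L(Y,H)$ by $\Gamma y=(\cA^{-1}\cB y,0)$, so that
$\Gamma^*(u,v)=\cB^*u$. Solving $A_Gx=p$ gives
\begin{equation}\label{inv}
A_G^{-1}=A^{-1}-\Gamma G\Gamma^*,\qquad A^{-1}(u,v)=(-\cA^{-1}v,u).
\end{equation}
Thus, if $p=A_Gx$ and $y=\Gamma^*p$, then
\begin{equation}\label{diss}
x+\Gamma Gy=A^{-1}p,\qquad \re\langle p,x\rangle=-\|G^{1/2}y\|^2 .
\end{equation}
In particular, $A_G$ generates a contraction semigroup. The scheme is
$z^{k+1}=Sz^k$, where $S$ is the contraction
\[
S=Q\,\cC,\qquad Q=(I+h\cV)^{-1},\qquad
\cC=(I+\tfrac h2A_d)(I-\tfrac h2A_d)^{-1}.
\]
We write $\cC_0$ for the unitary operator obtained from $\cC$ on replacing
$A_d$ by $A$.

Functions of $\cA$ act componentwise on $H$, where they commute with $A$, and
$A^2=-\cA$. Put
\[
d(\mu)=\frac{\nu_h(\mu)}{1+\frac h2\nu_h(\mu)},\qquad W=d(\cA^{1/2}),\qquad
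F=W^{1/2}(I+\tfrac h2W)^{-1}.
\]
Then
\begin{gather}
0\le d(\mu)\le\min(\eps_h\mu^2,2/h),\qquad d(\mu)^2\le(2\eps_h/h)\mu^2,
\label{dbound}\\
Q=(I-\tfrac h2W)(I+\tfrac h2W)^{-1},\qquad I-Q=hW^{1/2}F,\qquad Q^2+2hF^2=I.
\label{Qid}
\end{gather}
The \emph{effective gain} of the scheme is
\begin{equation}\label{K}
G_h=(I+K_h)^{-1},\qquad K_h=\cB^*W(\cA+W^2)^{-1}\cB\ge0 .
\end{equation}
Since $\Gamma^*W\Gamma=\cB^*W\cA^{-1}\cB$, it follows from \eqref{dbound} that
\begin{equation}\label{Kcomp}
K_h\le\Gamma^*W\Gamma\le(1+2\eps_h/h)K_h .
\end{equation}
When $\nu_h(\mu)=\eps_h\mu^2$, the middle term is
\begin{equation}\label{Kexp}
\Gamma^*W\Gamma=\eps_h\,\cB^*\big(I+\tfrac12h\eps_h\cA\big)^{-1}\cB .
\end{equation}

The operator $G_h$ appears when the stationary problem for the scheme is solved
exactly.

\begin{pro}\label{static}
Let $\rho=(h+\eps_h)^{1/2}$. Then $I-S$ is invertible and
\[
\big\|h(I-S)^{-1}+A_{G_h}^{-1}\big\|\le
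\delta_h:=3\rho^2+2\rho\,\|\Gamma\|\,\|K_h^{1/2}G_h\| .
\]
\end{pro}

\begin{proof}
The operator $WA^{-1}$ is bounded and skew-adjoint. Hence
$U=(I-WA^{-1})^{-1}$ is normal, both $U$ and $U-I=WA^{-1}U$ have norm at most
$1$, and
\[
U^*U=(I+W^2\cA^{-1})^{-1},\qquad U=(I+WA^{-1})U^*U .
\]
Since $A^{-1}$ exchanges the two components of $H$, we have
$\Gamma^*A^{-1}\psi(\cA)\Gamma=0$ for every bounded function $\psi$. Therefore
\begin{equation}\label{KU}
\Gamma^*UW\Gamma=\Gamma^*WU^*U\Gamma=K_h,\qquad
\|W^{1/2}U\Gamma y\|=\|W^{1/2}U^*\Gamma y\|=\|K_h^{1/2}y\| .
\end{equation}

Every $z\in H$ can be written uniquely as $z=m-\frac h2p$ with $m\in D(A_d)$
and $p=A_dm$. Then $\cC z=m+\frac h2p$, and \eqref{Qid} gives
$(I+\frac h2W)(I-S)z=h(Wm-p)$. So $(I-S)z=hf$ is equivalent to
\[
Wm-p=g,\qquad g=(I+\tfrac h2W)f .
\]
Substitute $m=A^{-1}p-\Gamma y$ with $y=\Gamma^*p$. The equation becomes
$p=-U(g+W\Gamma y)$, and by \eqref{KU} the relation $y=\Gamma^*p$ becomes
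$(I+K_h)y=-\Gamma^*Ug$. There is therefore exactly one solution, and
\[
m=-A^{-1}Ug-U\Gamma y=-A^{-1}Ug+U\Gamma G_h\Gamma^*Ug .
\]
As $z=(I-\frac h2W)m+\frac h2g$, we obtain
\[
h(I-S)^{-1}=-(I-\tfrac{h^2}4W^2)A^{-1}U+\tfrac h2(I+\tfrac h2W)
+(I-\tfrac h2W)U\,\Gamma G_h\Gamma^*\,U(I+\tfrac h2W).
\]

The first term differs from $-A^{-1}$ by $-A^{-2}WU+\frac{h^2}4W(U-I)$, which
has norm at most $\eps_h+h/2$. The second term has norm at most $h$. For the
third, write
\[
(I\pm\tfrac h2W)U=I+\Theta_\pm W^{1/2}U,\qquad
\Theta_\pm=(A^{-1}\pm\tfrac h2)W^{1/2}.
\]
By \eqref{dbound}, $\|\Theta_\pm\|^2\le\sup_\mu(\mu^{-2}+h^2/4)d(\mu)\le\rho^2$.
Expanding and using \eqref{KU}, we see that the third term differs from
$\Gamma G_h\Gamma^*$ by at most
\[
2\rho\|\Gamma\|\,\|K_h^{1/2}G_h\|+\rho^2\|K_h^{1/2}G_h^{1/2}\|^2 .
\]
The last norm is at most $1$. Adding these bounds and using \eqref{inv} proves
the claim.
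\end{proof}

To pass to the evolution problem we use a quantitative Trotter--Kato argument
of a standard kind (compare \cite{IK}).

\begin{lem}\label{TK}
Let $G$ be a gain such that $\|h(I-S)^{-1}+A_G^{-1}\|\le\delta$. Then
\[
\|S^kz_0-e^{t_kA_G}z_0\|\le2\delta\|A_Gz_0\|+t_k(\delta+h)\|A_G^2z_0\|,
\qquad z_0\in D(A_G^2).
\]
\end{lem}

\begin{proof}
Put $R=h(I-S)^{-1}$, $z(t)=e^{tA_G}z_0$ and $x^k=-R\dot z(t_k)$. Then
$\|x^k-z(t_k)\|\le\delta\|A_Gz_0\|$ and $Sx^k=x^k+h\dot z(t_k)$. Hence
\[
x^{k+1}-Sx^k=-(R+A_G^{-1})\big(\dot z(t_{k+1})-\dot z(t_k)\big)
+z(t_{k+1})-z(t_k)-h\dot z(t_k).
\]
This has norm at most $h(\delta+h)\|A_G^2z_0\|$. Since $S$ is a contraction,
summation gives the result.
\end{proof}

We say that the scheme \emph{converges to the gain $G$}, as $h\to0$ or along a
sequence of steps, if
\[
\max_{t_k\le T}\|z^k-e^{t_kA_G}z_0\|\to0
\qquad\text{for all }z_0\in H\text{ and }T>0 .
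\]
The gain $I$ corresponds to \eqref{sys}, and the gain $0$ to the undamped
system.

\begin{teo}\label{limit}
Assume \eqref{visc}. There is a constant $C$, depending only on upper bounds
for $\|A^{-1}\|$ and $\|\Gamma\|$, such that
\begin{equation}\label{modeq}
\|z^k-e^{t_kA_{G_h}}z_0\|\le C(1+t_k)(h+\eps_h)^{1/8}\|Az_0\|,
\qquad z_0\in D(A).
\end{equation}
The scheme converges to a gain $G$ if and only if
$\Gamma G_h\Gamma^*\to\Gamma G\Gamma^*$ strongly.
\end{teo}

\begin{proof}
Let $\|Az_0\|=1$ and $\tau>0$. Put $x=(I-\tau A_{G_h})^{-1}z_0$,
$p=A_{G_h}x=(x-z_0)/\tau$ and $y=\Gamma^*p$. By \eqref{diss},
\[
\tau\|p\|^2=\re\langle p,x-z_0\rangle
=-\|G_h^{1/2}y\|^2+\re\langle x+\Gamma G_hy,Az_0\rangle
\le\|A^{-1}\|+\tfrac14\|\Gamma\|^2 .
\]
So $\|p\|\le C\tau^{-1/2}$, and $x'=(I-\tau A_{G_h})^{-1}x$ satisfies
\[
\|x'-z_0\|\le C\tau^{1/2},\qquad \|A_{G_h}x'\|\le C\tau^{-1/2},\qquad
\|A_{G_h}^2x'\|\le C\tau^{-3/2}.
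\]
Since $\|K_h^{1/2}G_h\|\le1/2$, we have $\delta_h+h\le C\rho$. Lemma \ref{TK},
applied to $x'$, bounds the left side of \eqref{modeq} by
$C(\tau^{1/2}+\rho\tau^{-1/2}+t_k\rho\tau^{-3/2})$. The choice
$\tau=\rho^{1/2}$ gives \eqref{modeq}.

The same bounds with $\tau=s$ give $\|e^{sA_{G_h}}z_0-z_0\|\le Cs^{1/2}$.
By this equicontinuity, \eqref{modeq} and the density of $D(A)$, the scheme
converges to $G$ if and only if $e^{tA_{G_h}}\to e^{tA_G}$ strongly and locally
uniformly in $t$. By the Trotter--Kato theorem \cite[Theorem III.4.8]{EN}, such
convergence of contraction semigroups is equivalent to strong convergence of
the resolvents
\[
(I-A_{G_h})^{-1}=I-(I-A_{G_h}^{-1})^{-1}
\]
to $(I-A_G)^{-1}$. The operators $I-A_{G_h}^{-1}$ and their inverses are
uniformly bounded. So this is in turn equivalent to $A_{G_h}^{-1}\to A_G^{-1}$
strongly, and \eqref{inv} finishes the proof.
\end{proof}

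\begin{rem}\label{vary}
The proof also applies if the scheme uses operators $\cB_h$ that are uniformly
bounded in $\mathfrak L(Y,V')$. The criterion is then
$\Gamma_hG_h\Gamma_h^*\to\Gamma G\Gamma^*$ strongly, with $\Gamma_h$ and $G_h$
computed from $\cB_h$.
\end{rem}

The effective gain has the following variational description.

\begin{lem}\label{var}
If $\nu_h(\mu)=\eps_h\mu^2$ with $\eps_h>0$, then for all $y\in Y$
\[
\langle G_hy,y\rangle=\min_{v\in V}\Big\{\|y-\cB^*v\|^2
+\eps_h^{-1}\|v\|_X^2+\tfrac h2\|v\|_V^2+\|W^{1/2}v\|_X^2\Big\}.
\]
\end{lem}

\begin{proof}
Let $\Lambda=\eps_h^{-1}+\frac h2\cA+W$ and
$\Xi=\cB^*\Lambda^{-1/2}\in\mathfrak L(X,Y)$. Then $K_h=\Xi\Xi^*$. With
$x=\Lambda^{1/2}v$, the functional is $\|y-\Xi x\|^2+\|x\|_X^2$. Its minimum is
attained at $x=\Xi^*G_hy$ and equals $\langle G_hy,y\rangle$.
\end{proof}

One may think of $v$ as a thin layer that hides the motion from the damper. The
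damping disappears when such a layer costs almost nothing.

\section{Stability via a resolvent estimate and main result}

For $\alpha\ge0$ we consider the hypothesis
\begin{equation}\label{R}
i\mathbb R\cap\sigma(A_d)=\emptyset,\qquad
\|(is-A_d)^{-1}\|\le M_0(1+|s|)^\alpha\quad(s\in\mathbb R),
\end{equation}
where $M_0\ge1$. For $\alpha=0$ it is equivalent to exponential stability of
\eqref{sys} \cite[Theorem V.1.11]{EN}. For $\alpha>0$ it is equivalent to
$E(t)\le C(1+t)^{-2/\alpha}\|A_dz_0\|^2$ for all $z_0\in D(A_d)$ \cite{BD,BT}.
The rate in \cite{H} corresponds to $\alpha=4\beta+2$.

We call the scheme \emph{uniformly $0$-stable} if $E^k\le Ce^{-ct_k}E^0$ for
all $z_0\in H$ and $h\in(0,1]$. For $\alpha>0$ we call it \emph{uniformly
$\alpha$-stable} if, for all $h\in(0,1]$,
\begin{align*}
E^k&\le C(1+t_k)^{-2/\alpha}\big(\|Az_0\|^2+\|A_dz_0\|^2\big),
&&z_0\in D(A)\cap D(A_d),\\
E^k&\le C(1+t_k)^{-1/\alpha}\|A_dz_0\|^2,&&z_0\in D(A_d).
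\end{align*}
We can now state the main theorem.

\begin{teo}\label{main}
\begin{enumerate}
\item Take the standard viscosity. If $N(\mu)=o(\mu^{4/3})$, the scheme
converges to \eqref{sys}. If $N(\mu)=O(\mu^{4/3})$ and \eqref{R} holds, it is
uniformly $\alpha$-stable.
\item Take the standard viscosity, and let $\dim Y=1$ and $\cB\neq0$.
\begin{enumerate}
\item The scheme converges to \eqref{sys} only if $N(\mu)=o(\mu^{4/3})$.
\item If $\mu^{-4/3}N(\mu)$ is unbounded, the scheme converges to the undamped
system along a sequence $h\to0$. In particular, for no $z_0\ne0$ does $E^k$
tend to $0$ as $t_k\to\infty$ uniformly in $h$. If
$\mu^{-4/3}N(\mu)\to\infty$, this convergence holds along every sequence
$h\to0$.
\item If \eqref{sys} is exponentially stable, the half-life
$T_h=\min\{t_k:\|S^k\|\le1/2\}$ satisfies
\[
1+T_h\asymp1+K_h\asymp
1+h^2\sum_j\frac{|\cB^*\phi_j|^2}{1+h^3\mu_j^2}.
\]
\end{enumerate}
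\item Take the bounded viscosity. For every $\cB\in\mathfrak L(Y,V')$ the
scheme converges to \eqref{sys}. If \eqref{R} holds, it is uniformly
$\alpha$-stable.
\end{enumerate}
\end{teo}

The decay statements come from the next proposition, in which time is slowed
down by the factor
\[
L_h=1+\|K_h\| .
\]

\begin{pro}\label{decay}
Assume \eqref{R} and
\begin{equation}\label{visc2}
\tfrac12\min(1,h^2\mu^2)\le\nu_h(\mu)\le h^2\mu^2 .
\end{equation}
If $\alpha=0$, then $\|S^k\|\le2e^{-ct_k/L_h}$. If $\alpha>0$, put
$\tau_k=(1+t_k/L_h)^{-1/\alpha}$. Then
\begin{align}
E^k&\le C\tau_k^2\big(\|Az_0\|^2+\|A_dz_0\|^2\big),
&&z_0\in D(A)\cap D(A_d),\label{dec1}\\
E^k&\le C\big(\tau_k^2+(h^2+\|K_h\|)\tau_k\big)\|A_dz_0\|^2,
&&z_0\in D(A_d).\label{dec2}
\end{align}
\end{pro}

Both the standard and the bounded viscosity satisfy \eqref{visc2}. Under
\eqref{visc2} we take $\eps_h=h^2$, and \eqref{dbound} and \eqref{Kcomp} give
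\begin{equation}\label{W}
\|W^{1/2}A^{-1}\|\le h,\qquad \|WA^{-1}\|^2\le2h,\qquad
\|W^{1/2}\Gamma\|^2\le3\|K_h\| .
\end{equation}
We prove Proposition \ref{decay} by means of two lemmas.

\begin{lem}\label{res}
Assume \eqref{R} and \eqref{visc2}. If $|\theta|\le\pi$ and
$(e^{i\theta}-S)z=hf$, then
\[
\|z\|\le CL_h\min\big\{(1+|\theta|/h)^\alpha,\ \theta^{-2}\big\}\|f\| .
\]
\end{lem}

\begin{proof}
Put $\zeta=e^{i\theta}$. As before, write $z=m-\frac h2p$ and
$\tilde z=\cC z=m+\frac h2p$ with $p=A_dm$. Let $y=\Gamma^*p$ and
$\xi=F\tilde z$. By \eqref{diss} and \eqref{Qid},
\begin{equation}\label{en}
\|y\|^2+\|\xi\|^2=\frac{\|z\|^2-\|Sz\|^2}{2h}\le\|f\|\,\|z\| .
\end{equation}

\textbf{The high frequencies.} We first prove
\begin{equation}\label{high}
\|z\|\le C\theta^{-2}\|f\|\qquad(\theta\ne0).
\end{equation}
Let $P$ be the orthogonal projection of $H$ onto the modes with
$\mu_j\le|\theta|/(2h)$. On the remaining modes, \eqref{visc2} gives
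$F^2\ge W/4\ge c\theta^2$. Since $\zeta z=Q\tilde z+hf$, we get
\[
\|(I-P)z\|\le C|\theta|^{-1}\|\xi\|+h\|f\| .
\]
By \eqref{diss}, $z+\Gamma y=(I-\frac h2A)A^{-1}p$ and
$\tilde z+\Gamma y=(I+\frac h2A)A^{-1}p$. Thus
$\tilde z+\Gamma y=\cC_0(z+\Gamma y)$, and
\[
(\zeta-Q\cC_0)z=hf+Q(\cC_0-I)\Gamma y .
\]
On the range of $P$, the eigenvalues of $\cC_0$ are of the form $e^{i\omega}$
with $|\omega|\le|\theta|/2$. Hence $\|(\cC_0-I)P\|\le|\theta|/2$. On this
range the spectrum of the normal operator $Q\cC_0$ lies at distance at least
$\sin(|\theta|/2)\ge|\theta|/\pi$ from $\zeta$. It follows that
\[
\|Pz\|\le\pi|\theta|^{-1}h\|f\|+\tfrac\pi2\|\Gamma\|\,\|y\| .
\]
With \eqref{en}, these bounds give
$\|z\|\le C|\theta|^{-1}\big(\|f\|+(\|f\|\|z\|)^{1/2}\big)$. This implies
\eqref{high}.

\textbf{The low frequencies.} Put $M=2^\alpha M_0(1+|\theta|/h)^\alpha\ge1$.
It remains to prove $\|z\|\le CL_hM\|f\|$. By \eqref{high} we may assume
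$\theta^2M\le1$, so that $|\theta|\le1$. Let $s=\frac2h\tan\frac\theta2$. Then
$h|s|\le2|\theta|$ and $\|(is-A_d)^{-1}\|\le M$. By \eqref{Qid},
$\zeta z-\tilde z=h(f-W^{1/2}\xi)$, which gives
\begin{equation}\label{low}
(is-A_d)m=\frac{2}{1+\zeta}(f-W^{1/2}\xi),\qquad
(1+\zeta)z=2m+h(f-W^{1/2}\xi).
\end{equation}

We estimate $(is-A_d)^{-1}W^{1/2}$ by duality, using dissipativity as in
\cite{CPSST}. Let $\|g\|=1$, $u=(-is-A_d^*)^{-1}g$ and $r=A_d^*u=-isu-g$. By
\eqref{inv}, $u=-A^{-1}r-\Gamma\Gamma^*r$. Hence
\[
\|\Gamma^*r\|^2=-\re\langle r,u\rangle=\re\langle g,u\rangle\le M .
\]
Using \eqref{W} and $\theta^2M\le1$, we find
\[
\|W^{1/2}u\|\le h(|s|M+1)+(3\|K_h\|M)^{1/2}\le C(L_hM)^{1/2}.
\]
So $\|(is-A_d)^{-1}W^{1/2}\|\le C(L_hM)^{1/2}$. Also $|1+\zeta|\ge1$ and
$h\|W^{1/2}\|\le\sqrt2$. Now \eqref{low} and \eqref{en} give
\[
\|z\|\le CM\|f\|+C\big(L_hM\|f\|\|z\|\big)^{1/2},
\]
and the required bound follows.
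\end{proof}

The second lemma is a version of the theorems of Gearhart--Pr\"uss and
Borichev--Tomilov \cite{BT} that is uniform in the step. For a single operator,
see \cite{S}. The proof uses a cutoff in time and Parseval's identity, a device
familiar from \cite{BZ}.

\begin{lem}\label{taub}
Let $S$ be a contraction on a Hilbert space, and let $0<h\le1$, $L\ge1$ and
$\alpha\ge0$. Suppose that
\[
h\|z\|\le L(1+|\theta|/h)^\alpha\|(e^{i\theta}-S)z\|
\qquad\text{for all $z$ and all }|\theta|\le\pi .
\]
If $\alpha=0$, then $\|S^k\|\le2e^{-ct_k/L}$. If $\alpha>0$, then
\[
\|S^kx\|\le C(1+t_k/L)^{-1/\alpha}\big(\|x\|+h^{-1}\|Sx-x\|\big).
\]
The constants depend only on $\alpha$.
\end{lem}

\begin{proof}
Put $x_k=S^kx$ and $a=h^{-1}\|Sx-x\|$. For $n\ge1$ let
$\chi_k=(1-|k-2n|/n)_+$, $u_k=\chi_kx_k$ and
$\hat u(\theta)=\sum_ku_ke^{-ik\theta}$. The functions
$(e^{i\theta}-S)\hat u$ and $(e^{i\theta}-1)\hat u$ are the transforms of
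\[
(\chi_{k+1}-\chi_k)x_{k+1}\qquad\text{and}\qquad
(\chi_{k+1}-\chi_k)x_{k+1}+\chi_k(x_{k+1}-x_k).
\]
The $\ell^2$ norms of these sequences are at most $\sqrt{2n}\,\|x_n\|/n$ and
$\sqrt{2n}\,(\|x_n\|/n+ha)$, respectively. On the other hand,
$\|u\|_{\ell^2}\ge\sqrt{2n/3}\,\|x_{3n}\|$.

Let $R\ge1$. Use the hypothesis where $|\theta|\le hR$, and
$|e^{i\theta}-1|\ge2hR/\pi$ on the rest of $[-\pi,\pi]$. Parseval's identity
gives
\begin{equation}\label{rec}
\|x_{3n}\|\le C_0\frac{LR^\alpha}{t_n}\|x_n\|+\frac{3a}R,\qquad
C_0=\sqrt3\,(2^\alpha+\pi/2).
\end{equation}

If $\alpha=0$, let $R\to\infty$. For the first $n$ with $t_n\ge2C_0L$ we get
$\|S^{3n}\|\le1/2$ and $t_n\le3C_0L$. This proves the exponential bound.

If $\alpha>0$, put $C_1=2\cdot3^{1/\alpha}C_0$, and let $n_0$ be the first $n$
with $t_n\ge C_1L$. For $n\ge n_0$, choose $R=(t_n/(C_1L))^{1/\alpha}$ in
\eqref{rec}. The numbers $q_n=(t_n/L)^{1/\alpha}\|x_n\|$ then satisfy
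\[
q_{3n}\le\tfrac12q_n+Ca,\qquad q_{n_0}\le C\|x\| .
\]
Hence $q_{3^ln_0}\le C(\|x\|+a)$ for all $l\ge0$. Since $\|x_k\|$ is
nonincreasing, the estimate follows for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{decay}]
By Lemma \ref{res}, we may apply Lemma \ref{taub} with $L=CL_h$. This settles
the case $\alpha=0$. Let $\alpha>0$ and $z_0\in D(A_d)$. Then
\begin{equation}\label{step}
Sz_0-z_0=Q(\cC-I)z_0-hFW^{1/2}z_0,\qquad \|(\cC-I)z_0\|\le h\|A_dz_0\| .
\end{equation}
If also $z_0\in D(A)$, then $\|FW^{1/2}z_0\|\le\|Wz_0\|\le\sqrt2\|Az_0\|$ by
\eqref{W}, and \eqref{dec1} follows.

For \eqref{dec2}, normalize $\|A_dz_0\|=1$. By \eqref{inv} and \eqref{W},
\[
\eta:=\|W^{1/2}z_0\|\le h+C\|K_h\|^{1/2}.
\]
Put $e_j=S^jz_0-z_0$. By \eqref{step},
$e_{j+1}=Q\big(\cC e_j+(\cC-I)z_0\big)-hFW^{1/2}z_0$. The identity
$Q^2+2hF^2=I$ shows that $\|Qa+\sqrt{2h}Fb\|^2\le\|a\|^2+\|b\|^2$ for all
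$a,b\in H$. Hence
\[
\|e_{j+1}\|^2\le(\|e_j\|+h)^2+h\eta^2,
\]
and by induction $\|e_j\|\le t_j+\eta\,t_j^{1/2}$.

Now let $j=\lceil\tau_k/h\rceil$ and $x=\frac1j\sum_{l=0}^{j-1}S^lz_0$. Then
\[
\|x-z_0\|\le\tau_k+\eta\tau_k^{1/2},\qquad
h^{-1}\|Sx-x\|=\|e_j\|/t_j\le1+\eta\tau_k^{-1/2}.
\]
Lemma \ref{taub}, applied to $x$, gives
$\|S^kz_0\|\le C(\tau_k+\eta\tau_k^{1/2})$. This is \eqref{dec2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider first the standard viscosity. Put $\kappa(\mu)=\mu^{-4/3}N(\mu)$ and
$\lambda=h^{-3/2}$. By \eqref{Kexp},
\[
\Gamma^*W\Gamma=\lambda^{-4/3}\cB^*\big(I+\cA/(2\lambda^2)\big)^{-1}\cB .
\]
For a lower bound, keep only the modes with $\mu_j\le\lambda$. For an upper
bound, split the other modes into the blocks
$2^{l-1}\lambda<\mu_j\le2^l\lambda$. With \eqref{Kcomp} this gives
\begin{equation}\label{KN}
\tfrac29\,\kappa(\lambda)\le\|K_h\|\le8\sum_{l\ge0}2^{-2l/3}\kappa(2^l\lambda).
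\end{equation}
So $\|K_h\|$ is bounded if and only if $\kappa$ is bounded, and $\|K_h\|\to0$
if and only if $\kappa(\mu)\to0$. Part 1 now follows from Theorem \ref{limit}
and Proposition \ref{decay}.

In part 2, $G_h$ is a number and $\Gamma\Gamma^*\ne0$. By Theorem \ref{limit},
the scheme converges to \eqref{sys} exactly when $K_h\to0$, and to the undamped
system exactly when $K_h\to\infty$. Thus \eqref{KN} gives (a) and (b).

For (c), Proposition \ref{decay} gives $T_h\le C(1+K_h)$. Conversely,
$K_h\le2\|\Gamma\|^2/h$ by \eqref{dbound} and \eqref{Kcomp}, so $h\le CG_h$.
Since $K_h^{1/2}G_h\le G_h^{1/2}$, we get $\delta_h\le CG_h$. By Proposition
\ref{static} and \eqref{inv},
\[
\|h(I-S)^{-1}+A^{-1}\|\le CG_h .
\]
Apply Lemma \ref{TK} with the gain $0$ to a fixed unit eigenvector of $A$. It
gives $\|S^k\|\ge1-CG_h(1+t_k)$, whence $1+T_h\ge c(1+K_h)$. The second
equivalence in (c) follows from \eqref{Kcomp} and \eqref{Kexp}.

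For the bounded viscosity, $0\le W\le I$ and $W\to0$ strongly. By
\eqref{Kcomp}, $\|K_h\|\le\|\Gamma\|^2$ and $K_h\to0$ strongly. Hence
$I-G_h=G_hK_h\to0$ strongly. Part 3 follows from Theorem \ref{limit} and
Proposition \ref{decay}.
\end{proof}

\begin{rem}\label{full}
In Proposition \ref{decay}, suppose that $\alpha>0$ and
$\|K_h\|\le Ch^{2/(\alpha+2)}$. Then
$E^k\le C(1+t_k)^{-2/\alpha}\|A_dz_0\|^2$ on all of $D(A_d)$. Indeed, the
minimum in Lemma \ref{res} is at most $Ch^{-2\alpha/(\alpha+2)}$. The
exponential case of Lemma \ref{taub} therefore gives
\[
\|S^k\|^2\le4\exp\big(-ch^{2\alpha/(\alpha+2)}t_k\big)
\le Ch^{-2/(\alpha+2)}(1+t_k)^{-1/\alpha}.
\]
It remains to combine this with \eqref{dec2} and
$E^{2k+1}\le E^{2k}\le\|S^k\|^2E^k$.
\end{rem}

\begin{rem}
The hypothesis of \cite{AT,BH} is that $\lambda\cB^*(\lambda^2+\cA)^{-1}\cB$ is
bounded on a vertical line, say $\lambda=1+is$. For $|\mu-s|\le1$ we have
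$\re\frac{\lambda}{\lambda^2+\mu^2}\ge\frac14$. Summing over frequency
intervals of unit length gives $N(\mu)=O(\mu)$. So this class lies strictly
below the threshold.
\end{rem}

\section{Applications}

\subsection{A hinged beam with moment feedback}

Our first example is
\begin{equation}\label{beam}
\left\{
\begin{array}{l}
w_{tt}+w_{xxxx}=0,\qquad 0<x<\pi,\ t>0,\\[2pt]
w(0,t)=w(\pi,t)=w_{xx}(\pi,t)=0,\qquad w_{xx}(0,t)=w_{xt}(0,t).
\end{array}\right.
\end{equation}
Here $X=L^2(0,\pi)$, $V=H^2\cap H^1_0$, $Y=\mathbb C$ and $\cB^*v=v'(0)$, and
$\cA$ is the square of the Dirichlet Laplacian. Thus
\[
\mu_j=j^2,\qquad b_j:=\cB^*\phi_j=(2/\pi)^{1/2}j,\qquad
N(\mu)\asymp\mu^{3/2}\quad(\mu\ge1).
\]
The gap condition and the lower bound on eigenvectors assumed in \cite{H} both
hold. Only the boundedness of $\cB$ fails.

System \eqref{beam} is exponentially stable. Results of this kind are classical
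\cite{CKMWW}, and we include a short verification. Let
$(is-A_d)(u,v)=(f,g)=\Phi$ and $y=\sum_jb_jv_j$, where subscripts denote
Fourier coefficients. By conjugation we may take $s=r^2$ with $r\ge0$. Then
\[
(j^4-s^2)u_j=g_j-b_jy+isf_j,\qquad (j^4-s^2)v_j=is(g_j-b_jy)-j^4f_j .
\]
Choose an integer $n\ge0$ with $|r-n|\le1/2$. For $j\ne n$ we have
$|j^4-s^2|\ge\frac12(j^2+s)\,j\,|j-n|$. So these modes contribute at most
$C(\|\Phi\|+|y|)$ to $\|(u,v)\|$. If $n\ge1$, the same inequality gives
\[
|b_nv_n|=\Big|y-\sum_{j\ne n}b_jv_j\Big|\le C\|\Phi\|+|y|
+\frac{r^2|y|}{\pi}\Big|\sum_{j\ne n}
\Big(\frac1{j^2-r^2}+\frac1{j^2+r^2}\Big)\Big| .
\]
The last sum is $O(1/r)$, because $\sum_j(j^2+r^2)^{-1}\le\pi/(2r)$ and
\[
\sum_{j\ne n}\frac1{j^2-r^2}=\frac1{2r^2}+\frac1{2r(r+n)}
-\frac1{2r}\Big(\pi\cot\pi r-\frac1{r-n}\Big).
\]
Hence $|v_n|\le C(\|\Phi\|+|y|)$. Since $isu_n=v_n+f_n$, the same bound holds
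for $n^2|u_n|$. Finally, $|y|^2\le\|\Phi\|\,\|(u,v)\|$ by \eqref{diss}, so
$\|(u,v)\|\le C\|\Phi\|$. As $A_d^{-1}$ is compact, \eqref{R} holds with
$\alpha=0$.

\begin{pro}\label{beampro}
Apply the scheme \eqref{scheme} to \eqref{beam}.
\begin{enumerate}
\item With the standard viscosity, it converges to the undamped hinged beam,
and $T_h\asymp h^{-1/4}$ as $h\to0$.
\item With $\nu_h(\mu)=ah^3\mu^2$, $a>0$, it converges to the gain
$(1+(2a)^{1/4})^{-1}$.
\item With $\nu_h(\mu)=\eps_h\mu^2$ and any $\eps_h\ge0$ tending to $0$, we
have $\|S^{\lfloor T/h\rfloor}\|\to1$ for every $T>0$. Thus no such choice
gives uniform exponential decay.
\item With the bounded viscosity, it converges to \eqref{beam} and is uniformly
exponentially stable.
\end{enumerate}
\end{pro}

\begin{proof}
Let $\nu_h(\mu)=\eps_h\mu^2$ with $0<\eps_h=o(h)$. We use \eqref{Kcomp},
\eqref{Kexp} and a Riemann sum for
$\int_0^\infty x^2(1+x^4)^{-1}dx=\pi/(2\sqrt2)$ to get
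\[
K_h=(1+o(1))\frac{2\eps_h}\pi\sum_{j\ge1}\frac{j^2}{1+h\eps_hj^4/2}
=(1+o(1))\Big(\frac{2\eps_h}{h^3}\Big)^{1/4}.
\]
Parts 1, 2 and 4 follow from Theorems \ref{limit} and \ref{main}. For part 3 it
suffices to consider sequences $h\to0$ of the following two kinds.

Suppose that $\eps_h\ge h^{14/5}$. Put
$\lambda=\min(\eps_h^{-1},(h\eps_h)^{-1/2})$. For $\mu\le\lambda$ we have
$\frac23\eps_h\mu^2\le d(\mu)\le\mu$. By \eqref{K},
\[
K_h\ge\tfrac13\eps_hN(\lambda)
\ge c\min\big(\eps_h^{-1/2},\ \eps_h^{1/4}h^{-3/4}\big)\to\infty .
\]
The scheme converges to the undamped beam, which proves the claim in this case.

Suppose that $\eps_h<h^{14/5}$. Let $j=\lceil h^{-17/25}\rceil$, and consider
the plane spanned by the eigenvectors of $A$ with eigenvalues $i\mu_j$ and
$i\mu_{j+1}$. It contains a vector $m=(m_1,m_2)\ne0$ with $\cB^*m_2=0$. Then
$A_dm=Am$, so $z=m-\frac h2Am$ satisfies $Sz=Q\cC_0z$. Normalize $\|z\|=1$. The
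eigenvalues $\zeta_j,\zeta_{j+1}$ of $\cC_0$ on this plane satisfy
\[
|\zeta_{j+1}-\zeta_j|
=\frac{h(\mu_{j+1}-\mu_j)}{|1-ih\mu_j/2|\,|1-ih\mu_{j+1}/2|}\le\frac8{hj^3}.
\]
Therefore
\[
h^{-1}\|Sz-\zeta_jz\|\le\eps_h(j+1)^4+8h^{-2}j^{-3}=O(h^{1/25}).
\]
It follows that $\|S^kz-\zeta_j^kz\|\le Ct_kh^{1/25}$, which proves the claim.
\end{proof}

The loss of damping persists after discretization in space, although all
operators are then bounded.

\begin{pro}
Apply \eqref{scheme} with the standard viscosity to the Galerkin approximation
of \eqref{beam} on $\phi_1,\dots,\phi_J$, with projected initial data. Let
$h\to0$ and $J\to\infty$ with $h^2J^3\to\ell\in[0,\infty]$. Then the solutions
converge to those of the beam with gain $(1+\frac{2\ell}{3\pi})^{-1}$. In
particular, the choice $h=1/J$ yields the undamped beam.
\end{pro}

\begin{proof}
Let $P_J$ be the projection onto the first $J$ modes. The Galerkin scheme is
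the restriction to these modes of the scheme for $\cB_h=P_J\cB$, and
$\Gamma_h\to\Gamma$ in norm. By \eqref{Kcomp} and \eqref{Kexp},
\[
K_h=(1+O(h))\frac{2h^2}\pi\sum_{j\le J}\frac{j^2}{1+h^3j^4/2}.
\]
If $\ell<\infty$, then $h^3J^4\to0$ and $K_h\to2\ell/(3\pi)$. If $\ell=\infty$,
then $K_h\ge c\min(h^2J^3,h^{-1/4})\to\infty$. Remark \ref{vary} gives the
result.
\end{proof}

\subsection{A hinged plate with moment feedback}

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, and let
$0\le a\in L^\infty(\partial\Omega)$. The system
\begin{equation}\label{plate}
w_{tt}+\Delta^2w=0\ \text{ in }\Omega,\qquad
w=0,\quad \Delta w+a\,\partial_{\mathbf n}w_t=0\ \text{ on }\partial\Omega
\end{equation}
has the form \eqref{sys}, with $\cA$ the square of the Dirichlet Laplacian,
$Y=L^2(\partial\Omega)$ and $\cB^*v=\sqrt a\,\partial_{\mathbf n}v$.

\begin{pro}
For every such $\Omega$ and $a$, the scheme for \eqref{plate} with the standard
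viscosity converges to the undamped hinged plate.
\end{pro}

\begin{proof}
Let $v_0\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, and put
$y=\cB^*v_0$. Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. For
small $r>0$ set $v=\chi(\operatorname{dist}(\cdot,\partial\Omega)/r)\,v_0$.
Then $\cB^*v=y$. The support of $v$ has measure $O(r)$, and on it $v=O(r)$ and
$\Delta v=O(1/r)$. Moreover $\|W^{1/2}v\|_X\le h\|v\|_V$. Lemma \ref{var} with
$r=h^{3/4}$ gives
\[
\|G_hy\|^2\le\langle G_hy,y\rangle=O(h^{-2}r^3+h/r)=O(h^{1/4}).
\]
Such functions $v_0$ are dense in $V$, so $G_h\Gamma^*\to0$ strongly. Theorem
\ref{limit} applies with $G=0$.
\end{proof}

\subsection{Wave equations with boundary damping}

Let $\Omega$ and $a$ be as above, and split $\partial\Omega$ into disjoint
measurable parts $\Sigma_0$ and $\Sigma_1$, with $\Sigma_0$ of positive
measure. Consider
\begin{equation}\label{wave}
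w_{tt}-\Delta w=0\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Sigma_0,\qquad
\partial_{\mathbf n}w+a\,w_t=0\ \text{ on }\Sigma_1 .
\end{equation}
Here $V=\{v\in H^1(\Omega):v|_{\Sigma_0}=0\}$ and
$\cB^*v=\sqrt a\,v|_{\Sigma_1}$. The trace inequality
$\|\cB^*v\|^2\le C\|v\|_X\|v\|_V$ gives $N(\mu)\le C\mu$. By \eqref{KN},
$\|K_h\|\le Ch^{1/2}$ for the standard viscosity. Theorem \ref{main} and Remark
\ref{full} therefore give the following result.

\begin{pro}
The scheme for \eqref{wave} with the standard viscosity converges to
\eqref{wave}. If \eqref{R} holds, it is uniformly $\alpha$-stable. If moreover
$\alpha\ge2$, then $E^k\le C(1+t_k)^{-2/\alpha}\|A_dz_0\|^2$ for all
$z_0\in D(A_d)$.
\end{pro}

Even here the change of gain can be the leading error. Take the string on
$(0,1)$ with $w(0,t)=0$ and $w_x(1,t)=-w_t(1,t)$. All its solutions vanish at
$t=2$. For data in $C_c^\infty(0,1)^2$, the midpoint scheme without viscosity
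has error $O(h^2)$ at that time.

\begin{pro}
For this string, take the standard viscosity, fix $z_0\in C_c^\infty(0,1)^2$,
and let $h=2/k$. Then
\[
z^k=-\sqrt{h/2}\;z_0+O(h^{3/4})\quad\text{in }H\quad\text{as }k\to\infty .
\]
\end{pro}

\begin{proof}
Put $r^2=h^3/2$. By \eqref{Kexp}, $\Gamma^*W\Gamma=h^2u(1)$, where
$u-r^2u''=0$, $u(0)=0$ and $r^2u'(1)=1$. Since $u(1)=r^{-1}\tanh(1/r)$,
\eqref{Kcomp} gives $K_h=\sqrt{2h}\,(1+O(h))$. Hence $\delta_h=O(h^{3/4})$.

The vectors $A_{G_h}z_0$ and $A_{G_h}^2z_0$ do not depend on $h$. So
Proposition \ref{static} and Lemma \ref{TK} give
$z^k=e^{2A_{G_h}}z_0+O(h^{3/4})$. In time $2$, each travelling wave is
reflected once at each end. By d'Alembert's formula,
\[
e^{2A_{G_h}}=-\frac{1-G_h}{1+G_h}\,I=-\frac{K_h}{2+K_h}\,I
=\big(-\sqrt{h/2}+O(h)\big)I .\qedhere
\]
\end{proof}

\section{Further comments}

\begin{enumerate}
\item The convergence criterion of Theorem \ref{limit} is necessary and
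sufficient for every $Y$. The conditions on $N$ have been shown to be necessary
only for scalar feedbacks, and some restriction is needed. For $Y=X$ and
$\cB=\cA^{1/2}$ we have $N(\mu_j)=\mu_j^2$, but $G_h$ is diagonal and tends
strongly to $I$. We do not have a characterization of uniform decay for the
standard viscosity when $\dim Y>1$.

\item For data in $D(A_d)\setminus D(A)$, the continuous polynomial exponent is
obtained only under the condition of Remark \ref{full}. We do not know the
optimal size of the second term in \eqref{dec2}. Nor do we claim that the
exponent $1/8$ in \eqref{modeq} is optimal.

\item The second order structure is used in the identity
$\Gamma^*A^{-1}\psi(\cA)\Gamma=0$, which makes the effective gain
self-adjoint. For Schr\"odinger equations this cancellation is absent, and one
may ask whether the viscous step then changes the conservative part of the
boundary condition as well.
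\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ANVW} F. Abdallah, S. Nicaise, J. Valein and A. Wehbe, Uniformly
exponentially or polynomially stable approximations for second order evolution
equations and some applications, \emph{ESAIM Control Optim. Calc. Var.} 19
(2013), 844--887.

\bibitem{APT} F. Alabau-Boussouira, Y. Privat and E. Tr\'elat, Nonlinear damped
partial differential equations and their uniform discretizations,
\emph{J. Funct. Anal.} 273 (2017), 352--403.

\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution
equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc.
Var.} 6 (2001), 361--386.

\bibitem{BH} M. Balegh and Z. Hajjej, Uniformly exponentially stable
approximations for a class of damped systems with unbounded feedbacks,
arXiv:1306.3798.

\bibitem{BD} C. J. K. Batty and T. Duyckaerts, Non-uniform stability for
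bounded semi-groups on Banach spaces, \emph{J. Evol. Equ.} 8 (2008), 765--780.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions
and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.

\bibitem{BZ} N. Burq and M. Zworski, Geometric control in the presence of a
black box, \emph{J. Amer. Math. Soc.} 17 (2004), 443--471.

\bibitem{CKMWW} G. Chen, S. G. Krantz, D. W. Ma, C. E. Wayne and H. H. West,
The Euler--Bernoulli beam equation with boundary energy dissipation, in
\emph{Operator Methods for Optimal Control Problems}, Marcel Dekker, 1987,
67--96.

\bibitem{Ch} P. R. Chernoff, \emph{Product formulas, nonlinear semigroups, and
addition of unbounded operators}, Mem. Amer. Math. Soc. 140, 1974.

\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov,
Non-uniform stability of damped contraction semigroups, arXiv:1911.04804.

\bibitem{EO} L. Einkemmer and A. Ostermann, Overcoming order reduction in
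diffusion-reaction splitting. Part 1: Dirichlet boundary conditions,
\emph{SIAM J. Sci. Comput.} 37 (2015), A1577--A1592.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for
Linear Evolution Equations}, Springer, 2000.

\bibitem{EZ} S. Ervedoza and E. Zuazua, Uniformly exponentially stable
approximations for a class of damped systems, \emph{J. Math. Pures Appl.} 91
(2009), 20--48.

\bibitem{H} Z. Hajjej, Uniformly polynomially stable approximations for a class
of second order evolution equations, arXiv:1306.3807.

\bibitem{IK} K. Ito and F. Kappel, The Trotter--Kato theorem and approximation
of PDEs, \emph{Math. Comp.} 67 (1998), 21--44.

\bibitem{RTT} K. Ramdani, T. Takahashi and M. Tucsnak, Uniformly exponentially
stable approximations for a class of second order evolution equations.
Application to LQR problems, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007),
503--527.

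\bibitem{S} D. Seifert, Rates of decay in the classical Katznelson--Tzafriri
theorem, arXiv:1410.1297.

\bibitem{TZ} L. R. Tcheugou\'e T\'ebou and E. Zuazua, Uniform exponential long
time decay for the space semi-discretization of a locally damped wave equation
via an artificial numerical viscosity, \emph{Numer. Math.} 95 (2003), 563--598.

\bibitem{T} E. Tr\'elat, Stabilization of semilinear PDE's, and uniform decay
under discretization, arXiv:1506.05883.

\end{thebibliography}

\end{document}
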